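\documentclass[a4paper, 11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{setspace}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\abs}[1]{\left\lvert #1 \right\rvert}
\DeclarePairedDelimiter\norm\lVert\rVert
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Minimax convergence rate for clustered panel models with misclassification and unrestricted serial correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\allowdisplaybreaks

\begin{document}

\onehalfspacing
\maketitle

\begin{abstract}
We determine how precisely the group means of a panel with $N$ units, $T$ periods and at least three latent groups can be estimated when a positive fraction of the units cannot be classified. Errors are conditionally Gaussian with unrestricted, unit-specific serial correlation. An unknown part of each group has long-run variance at most $\sigma^2$, and the other variances are arbitrary. If the means are at least $M$ apart and $\sigma^2 \log N / T \to 0$, the minimax rate is
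\[
\frac{\sigma}{\sqrt{NT}} \exp\left\{ \big(K + o(1)\big) \frac{\sigma^2 \log^2 N}{M^2 T} \right\},
\qquad K = \frac{\Gamma(1/4)^4}{16\pi^3} \approx 0.348 .
\]
The rate under known memberships is therefore attainable if and only if $\sigma^2\log^2 N = O(T)$. The same threshold holds for regressions with group-specific slopes. The upper bound is attained by an estimator that classifies no unit, estimates no long-run variance and has an asymptotically standard normal $t$-statistic.
\par\vspace{4mm}
\textit{Keywords:} Latent groups, panel data, misclassification, serial correlation, minimax rate, heat equation.
\par\vspace{1mm}
\textit{JEL codes:} C14, C23, C38
\end{abstract}

\section{Introduction}

In a clustered panel model each of $N$ units belongs to one of $G$ latent groups, and the members of a group share their coefficients \citep{BM15, SSP16}. The usual theory shows that $T$ periods suffice to recover all memberships and then treats the memberships as known. \citet{DO21} point out that applications typically contain units that are too noisy to be classified. They give unit $i$ its own error variance $\sigma_i^2$ and show that \emph{kmeans} can keep the root $NT$ rate when some $\sigma_i$ exceed a multiple of $\sqrt{T/\log N}$. Their condition limits the number of such units to $o(\sqrt{N/T})$. They suggest that harder classification should lead to slower rates, and they leave regression models open.

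The question behind their analysis is how much precision \emph{must} be given up when many units cannot be classified. A failure of \emph{kmeans} does not answer it, because another estimator might discount the noisy units. To do so it has to recognize them. Under serial correlation the relevant noise level is a long-run variance, which cannot be learned from one time series without further restrictions \citep[cf.][]{Po02}. The researcher then knows neither the group of a unit nor whether its apparent group can be trusted.

In this paper we find the minimax rate for this problem when errors are Gaussian, possibly conditionally on their covariance matrix. Call a unit \emph{quiet} if its long-run variance is at most $\sigma^2$. We require that the quiet members of each group make up a fixed share of the sample. The share may be small, and the other variances are unrestricted. With $M$ the minimal distance between group means, the answer depends on
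\begin{align}
\label{eq:D}
D = \frac{\sigma^2 \log^2 N}{M^2 T}.
\end{align}
If $G \geq 3$ and $\sigma^2 \log N/T \to 0$, then not knowing the memberships multiplies the best attainable error by $\exp\{(K + o(1))D\}$, up to a constant factor, where $K = \Gamma(1/4)^4/(16\pi^3)$.

For bounded $D$, misclassification thus has no effect on the rate, even if most units cannot be classified. When $\sigma$ is fixed, this covers every panel in which $N$ grows polynomially in $T$. For $D \to \infty$, a trade-off of the kind suggested by Dzemski and Okui binds every estimator. The logarithm in \eqref{eq:D} is squared, so the loss sets in while all quiet units can still be classified without error. At the other extreme, with $T$ and $\sigma$ fixed, no estimator is uniformly consistent.

Earlier work on misclassification has other aims. \citet{Pol82} and \citet{BM15} describe \emph{kmeans} at fixed $T$, where it converges to a pseudo-true value. \citet{La26} obtains consistent coefficients from a consistent classifier. \citet{NO26} study unit-level inference when misclassified units are too few to bias the group coefficients. They also discuss work by Gonz\'alez-Casas\'us, who widens confidence intervals using bounds on misclassification rates. We are not aware of an earlier minimax rate for group means under a non-vanishing share of misclassified units with unknown long-run variances. For $G = 1$ our model is the subset-of-signals model of \citet{LY20}, whose rates were settled up to logarithms by \citet{CV24}; see also \citet{HSS26}. With one group and a fixed share of quiet units the median has the parametric rate. Our problem arises because noisy members of one group contaminate the others.

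Several ingredients come from elsewhere. Symmetry is used to estimate location mixtures with a common error distribution by \citet{HWH07} and, through characteristic functions, by \citet{BV14}. \citet{JC07} isolate one component of a normal mixture by working at high frequencies. Our lower bounds adapt the moment method of \citet{FR71} for controlling the heat equation, and the fixed-$T$ construction is related to transmutation \citep{Mi06}. The number $2K$ also occurs in control theory, in the bound of \citet{DE19} on the cost of fast controls, which Lissy has shown to be optimal \citep[see][]{Gl26}. Our proofs do not rely on these results.

\section{Setting}

Unit $i = 1, \dotsc, N$ belongs to group $g_i^0 \in \mathbb{G} = \{1, \dotsc, G\}$, where $G$ is known. Its outcome in period $t = 1, \dotsc, T$ is
\begin{align*}
y_{it} = \mu^0_{g_i^0} + u_{it}.
\end{align*}
Groups are labeled so that $\mu_1^0 < \dots < \mu_G^0$. We refer to
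$\sigma_i^2 = \var(T^{-1/2} \sum_{t} u_{it})$
as the long-run variance of unit $i$. The time average of the outcome is
\begin{align*}
\bar y_i = \mu^0_{g_i^0} + \sigma_i z_i/\sqrt{T},
\end{align*}
where $z_i$ has variance one. If $\sigma_i = 0$, we take $z_i$ to be an independent standard normal variable. Memberships and error covariances are unknown parameters that may change with $N$ and $T$.

Our estimator uses a lower bound $M$ on the distance between means, a bound $\sigma$ for the quiet units and a fixed number $\eta \in (0, 1/10)$. Define
\begin{align*}
A = \int_0^1 \frac{dr}{\sqrt{1 - r^4}} = \frac{\Gamma(1/4)^2}{4\sqrt{2\pi}},
\qquad \kappa = \frac{\pi}{4A} \approx 0.599,
\qquad K = \frac{1}{8\kappa^2} = \frac{\Gamma(1/4)^4}{16\pi^3},
\end{align*}
and set
\begin{align}
\label{eq:tuning}
h = \min\left\{M, \frac{\sigma \log N}{\sqrt T}\right\}, \qquad
X_i = \frac{\bar y_i}{h}, \qquad
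s = \frac{\sigma}{h\sqrt T}, \qquad
\omega = \frac{\log N}{2(\kappa - 2\eta)}.
\end{align}
The first step locates $G$ modes. Let $(\tilde m_1, \dotsc, \tilde m_G)$ maximize $\sum_g \hat f(m_g)$ subject to $m_{g+1} - m_g \geq 1/2$, where
\begin{align*}
\hat f(m) = \frac1N \sum_{i=1}^N \exp\left\{-\frac{(X_i - m)^2}{2s^2}\right\}.
\end{align*}

The second step solves an estimating equation. Let
$w(y) = A^{-1} \int_0^{\min\{1, 1/y\}} (1 - r^4)^{-1/2} dr$.
For $j \geq 1$ let $b_j > \omega$ solve $\int_0^{b_j} \{1 - w(y/\omega)\} dy = 2\pi j$. The score function is
\begin{align}
\label{eq:psi}
\psi(x) = \int_0^\infty a(\xi) \sin(\xi x)\, d\xi,
\qquad
a(\xi) = \frac{e^{(1-\eta)\xi}}{Z} \prod_{j \geq 1} \left( \frac{b_j^2 - \xi^2}{b_j^2 + \xi^2} \right)^2,
\end{align}
where $Z$ makes $a$ a probability density on $(0,\infty)$. We show in the appendix that $Z$ is finite. Let $\hat m_g$ be the zero of
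\begin{align*}
S(m) = \frac1N \sum_{i=1}^N \psi(X_i - m)
\end{align*}
that is closest to $\tilde m_g$, or $\tilde m_g$ itself if there is no zero. The estimator and its standard error are
\begin{align*}
\hat\mu_g = h \hat m_g,
\qquad
\widehat{\mathrm{se}}_g = h\, \frac{\big\{\sum_i \psi(X_i - \hat m_g)^2\big\}^{1/2}}{\abs{\sum_i \psi'(X_i - \hat m_g)}}.
\end{align*}
All $N$ units enter the equation of every group.

\section{Main results}

Throughout, $G$, $M > 0$, $q \in (0, 1/G)$ and $\Lambda \geq 1$ are fixed, while $T$ and $\sigma > 0$ may vary with $N$. Unless stated otherwise, $N \to \infty$ and
\begin{align}
\label{eq:sequence}
\frac{\sigma^2 \log N}{T} = o(1).
\end{align}
Under \eqref{eq:sequence} the quiet units eventually satisfy the variance bound that \citet{DO21} use for uniformly consistent classification.

\begin{assumption}
\label{as:main}
\begin{enumerate}[label=\roman*)]
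\item \label{as:gauss}
The errors $u_{it}$ are jointly Gaussian with mean zero. The largest eigenvalue of the correlation matrix of $(z_1, \dotsc, z_N)$ is at most $\Lambda$.
\item \label{as:sep}
$\mu^0_{g+1} - \mu^0_g \geq M$ for $g = 1, \dotsc, G-1$.
\item \label{as:quiet}
$\#\{i : g_i^0 = g,\ \sigma_i \leq \sigma\} \geq qN$ for all $g \in \mathbb{G}$.
\end{enumerate}
\end{assumption}

Part~\ref{as:gauss} allows weak cross-sectional dependence. It leaves the covariance matrix of $(u_{i1}, \dotsc, u_{iT})$ free, so that units may have random effects, long memory or unit roots. Part~\ref{as:sep} separates the groups. Part~\ref{as:quiet} is the only restriction on the variances, and the identity of the quiet units is unknown.

Let $\mathcal{P}_{N,T}$ be the set of distributions that satisfy Assumption~\ref{as:main}. All stochastic orders below are uniform over this set. The upper bounds therefore also apply when the errors are Gaussian given a random covariance matrix that satisfies the assumption with probability approaching one. This admits exogenous stochastic volatility and linear processes with independent Student, Laplace or symmetric stable innovations.

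With known memberships, within-group medians would attain the rate $\sigma/\sqrt{NT}$. In contrast, \emph{kmeans} is not uniformly consistent over $\mathcal{P}_{N,T}$, because one sufficiently noisy unit captures a cluster. The first step of our estimator is not affected in this way.

\begin{lemma}[First step]
\label{lem:pilot}
Suppose that Assumption~\ref{as:main} holds. Then
\begin{align*}
\max_{g \in \mathbb{G}} \abs{\tilde m_g - \mu_g^0/h} = O_p\big(s^3 + sN^{-1/4}\big).
\end{align*}
\end{lemma}

The term $s^3$ bounds the bias caused by noisy members of other groups. To remove it we need a score whose mean is negligible for such units, whatever their variance. A simple example is $\psi_0(x) = \sin(\omega x) e^{-\omega x^2/2}$. For $Y \sim \mathcal{N}(x, \tau)$ with $\abs{x} \geq 1$,
\begin{align*}
\abs{\E \psi_0(Y)} \leq \exp\left\{ -\frac{\omega}{2} \cdot \frac{x^2 + \omega\tau}{1 + \omega\tau} \right\} \leq e^{-\omega/2}
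\qquad \text{for all } \tau \geq 0.
\end{align*}
A unit with small variance rarely reaches the region where $\psi_0$ is sizable, and a unit with large variance averages out the oscillation. A bias below $N^{-1/2}$ calls for a frequency $\omega$ of order $\log N$. At that frequency the signal of a quiet unit is damped by as much as $e^{-s^2\omega^2/2}$, which explains the squared logarithm in $D$. The score \eqref{eq:psi} improves the exponent $\omega/2$ to almost $\kappa\omega$.

\begin{lemma}[Score function]
\label{lem:score}
Let $J = [\omega/4, (1+\eta)\omega]$. There is $c > 0$, depending only on $\eta$, such that for large $N$
\begin{enumerate}[label=\roman*)]
\item \label{lem:score:band}
$\int_{(0,\infty) \setminus J} (1 + \xi) a(\xi)\, d\xi \leq N^{-c}$,
\item \label{lem:score:bias}
$\abs{\E\psi(Y)} + \abs{\E\psi'(Y)} \leq N^{-1/2 - c}$ for all $Y \sim \mathcal{N}(x, \tau)$ with $\abs{x} \geq 1 - \eta/2$ and $\tau \geq 0$.
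\end{enumerate}
\end{lemma}

The two lemmas give the rate and the limit distribution of the estimator.

\begin{theorem}
\label{th:upper}
Suppose that Assumption~\ref{as:main} holds and let $K_\eta = (1+\eta)^2/\{8(\kappa - 2\eta)^2\}$.
\begin{enumerate}[label=\roman*)]
\item \label{th:upper:rate}
$\max_{g \in \mathbb{G}} \abs{\hat\mu_g - \mu_g^0} = O_p\big(\sigma (NT)^{-1/2} e^{K_\eta D}\big)$.
\item \label{th:upper:clt}
If, in addition, the units are independent and $\min_i \sigma_i/\sigma$ is bounded away from zero, then for each $g \in \mathbb{G}$
\begin{align*}
\frac{\hat\mu_g - \mu_g^0}{\widehat{\mathrm{se}}_g} \overset{d}{\longrightarrow} \mathcal{N}(0,1).
\end{align*}
\end{enumerate}
\end{theorem}

The limit is centered at the true mean, also when $D \to \infty$. As $\eta \to 0$ we have $K_\eta \to K$. Our main result is that no estimator has a smaller constant. Define the minimax error
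\begin{align*}
r_{N,T} = \inf\left\{ \rho > 0 : \inf_{\check{\boldsymbol\mu}} \sup_{P \in \mathcal{P}_{N,T}} P\Big( \max_{g \in \mathbb{G}} \abs{\check\mu_g - \mu_g^0} > \rho \Big) \leq \frac14 \right\},
\end{align*}
where $\check{\boldsymbol\mu}$ may use the whole panel and the values of $G$, $M$, $q$, $\Lambda$ and $\sigma$.

\begin{theorem}[Minimax rate]
\label{th:minimax}
Let $G \geq 3$. For every $\epsilon \in (0,K)$ there are $c, C > 0$, depending only on $\epsilon$, $G$, $q$ and $\Lambda$, such that along every sequence satisfying \eqref{eq:sequence}, eventually
\begin{align*}
c\, \frac{\sigma}{\sqrt{NT}}\, e^{(K - \epsilon) D}
\;\leq\; r_{N,T} \;\leq\;
C\, \frac{\sigma}{\sqrt{NT}}\, e^{(K + \epsilon) D}.
\end{align*}
The lower bound remains valid if the units are known to be independent.
\end{theorem}

For example, if $\sigma$ is fixed and $D \sim \lambda \log T$ with $\lambda > 0$, then $r_{N,T} = N^{-1/2} T^{K\lambda - 1/2 + o(1)}$. Every exponent between root $NT$ and root $N$ is thus the minimax exponent for some shape of the panel.

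The lower bound uses three equally spaced groups. It moves the outer means apart and hides the move by changing the long-run variances. A normal density solves the heat equation, with the variance as time, so finding this change is a control problem. We show that the move can be hidden at frequencies up to almost $\log N/(2\kappa)$.

The next result describes what happens when \eqref{eq:sequence} fails.

\begin{theorem}[Short panels]
\label{th:short}
Let $G \geq 3$ and do not impose \eqref{eq:sequence}. There are $c, C, N_0 > 0$, depending only on $G$ and $q$, such that for all $N \geq N_0$ and all $T$ and $\sigma$,
\begin{align*}
r_{N,T} \geq cM \exp(-C M^2 T/\sigma^2).
\end{align*}
If $\sigma^2/T \to 0$ and $\sigma^2 \log N/T$ is bounded away from zero, then there is $c' > 0$ such that $r_{N,T} \leq M\exp(-c' M^2 T/\sigma^2)$ eventually.
\end{theorem}

Adding units therefore cannot push the error below a floor that is set by the length of the panel. The reason is a failure of identification: two populations with different group means can generate the same distribution of the data.

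Finally, the threshold carries over to the regression
\begin{align}
\label{eq:regression}
y_{it} = x_{it}'\beta^0_{g_i^0} + u_{it}
\end{align}
with a fixed number $p$ of regressors. Here the regressors are non-random and have full rank for each unit, and the errors are mean-zero Gaussian and independent across units. Unit fixed effects may be removed beforehand by demeaning. Let $\hat\beta_{(i)}$ be the least squares estimator from the data of unit $i$, and let $\sigma_i^2$ be the largest eigenvalue of $T \var(\hat\beta_{(i)})$. We impose Assumption~\ref{as:main}\ref{as:quiet} and $\norm{\beta_g^0 - \beta_{g'}^0} \geq M$ for $g \neq g'$.

\begin{corollary}
\label{cor:iff}
Let $G \geq 3$, $N \to \infty$ and $\sigma^2 = O(T)$, and do not impose \eqref{eq:sequence}. An estimator of the group means with uniform error $O_p(\sigma/\sqrt{NT})$ exists if and only if
\begin{align*}
\sigma^2 \log^2 N = O(T).
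\end{align*}
The same holds for the coefficients in \eqref{eq:regression}, up to relabeling of the groups.
\end{corollary}

\section{Conclusion}

When the noisy units cannot be recognized, the rate depends on the noise level of the quiet units. Any fixed share of quiet units in each group gives the same rate. Misclassification leaves that rate unchanged as long as $\sigma^2\log^2 N/T$ is bounded, and beyond this point it costs the factor $\exp\{(K + o(1))D\}$ under \eqref{eq:sequence}.

The results have three limitations. First, the bias bound uses conditional normality of the time averages, and the lower bound uses unrestricted serial correlation. Our model therefore neither contains nor is contained in that of \citet{DO21}, whose errors are serially independent but need not be normal. Second, the lower bounds concern the least favorable spacing of at least three means. Two groups, or other spacings, may be easier. Third, the estimator takes $M$ and $\sigma$ as inputs, and we have not studied how to choose them from the data.

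\appendix

\section{Appendix: Mathematical proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise they depend only on $G$, $q$, $\Lambda$ and $\eta$, and inequalities are asserted for large $N$. For $y, \xi > 0$ let
\begin{align*}
\ell(y, \xi) = \log \abs{\frac{y^2 + \xi^2}{y^2 - \xi^2}},
\qquad
Q_\omega(\xi) = \frac1\pi \int_0^\infty \ell(y, \xi)\, w(y/\omega)\, dy.
\end{align*}
Note that $0 < w \leq 1$ and that $w = 1$ on $(0,1]$. The upper bound uses a product whose zeros have density $\{1 - w(y/\omega)\}/\pi$. The lower bound uses one whose zeros have the complementary density $w(y/\omega)/\pi$. The first two lemmas serve both.

\begin{lemma}
\label{lem:potential}
We have $\pi^{-1}\int_0^\infty \ell(y,\xi)\,dy = \xi$. The function $Q_\omega(\xi) = \omega Q_1(\xi/\omega)$ is strictly increasing on $(0,\omega]$ and equals $\kappa\omega$ for $\xi \geq \omega$. The function $\xi - Q_\omega(\xi)$ is non-negative and non-decreasing.
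\end{lemma}

\begin{proof}
For $\abs{\lambda} < 1$,
\begin{align*}
\int_0^{\pi/2} \log\left(\frac{1 + \lambda\sin\theta}{1 - \lambda\sin\theta}\right) \frac{d\theta}{\sin\theta} = \pi \arcsin\lambda,
\end{align*}
because both sides vanish at zero and have derivative $\pi/\sqrt{1-\lambda^2}$. The identity extends analytically to $\im\lambda > 0$. Take real parts and let $\lambda$ descend vertically to the positive axis. By monotone convergence, the identity holds for all $\lambda > 0$ with an absolute value inside the logarithm and with $\pi\arcsin\min\{1,\lambda\}$ on the right. Substituting $\sin\theta = b^2/y^2$ and $\lambda = \xi^2/b^2$ gives
\begin{align*}
\frac1\pi \int_b^\infty \ell(y,\xi) \frac{2y\,dy}{\sqrt{y^4 - b^4}} = \arcsin\min\{1, \xi^2/b^2\}.
\end{align*}
Integrate over $b \in (0,\omega)$ and use $\int_0^{\min\{y,\omega\}} y (y^4 - b^4)^{-1/2} db = A\, w(y/\omega)$. This yields
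\begin{align}
\label{eq:Q}
Q_\omega(\xi) = \frac{1}{2A} \int_0^\omega \arcsin\min\{1, \xi^2/b^2\}\, db,
\end{align}
which proves the claims about $Q_\omega$. Integrating over all $b > 0$ instead gives
\begin{align*}
\frac1\pi\int_0^\infty \ell(y,\xi)\,dy = \frac{\xi}{2A} \left( \frac\pi2 + \int_0^1 \frac{\arcsin r^2}{r^2}\,dr \right) = \xi,
\end{align*}
since the last integral equals $2A - \pi/2$ by integration by parts. Hence $\xi - Q_\omega(\xi)$ is the right-hand side of \eqref{eq:Q} with the integral taken over $(\omega,\infty)$. This proves the last claim.
\end{proof}

\begin{lemma}
\label{lem:discrete}
Let $\nu$ be a measure on $(0,\infty)$ with density at most one. Let $\nu_d$ be a discrete measure with $\abs{\nu((0,y]) - \nu_d((0,y])} \leq 2$ for all $y$. Fix $\xi > 0$ and put $L = \log(1 + 2\xi)$. Then
\begin{align*}
\int \ell(\cdot,\xi)\,d\nu_d \geq \int \ell(\cdot,\xi)\,d\nu - 4L - 2,
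\qquad
\int_{\abs{y - \xi} \geq 1} \ell(y,\xi)\,\nu_d(dy) \leq \int \ell(\cdot,\xi)\,d\nu + 4L.
\end{align*}
\end{lemma}

\begin{proof}
The function $\min\{\ell(\cdot,\xi), L\}$ is continuous and unimodal, vanishes at zero and at infinity, and has total variation $2L$. By integration by parts, its integrals under $\nu$ and $\nu_d$ differ by at most $4L$. Moreover,
\begin{align*}
\ell(y,\xi) \leq \log\left(1 + \frac{2\xi}{\abs{y-\xi}}\right) \leq L + \log_+ \frac{1}{\abs{y - \xi}}.
\end{align*}
Truncation at $L$ thus has no effect where $\abs{y - \xi} \geq 1$, and it lowers the integral under $\nu$ by at most $2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
Let $a_0$ be the expression for $a$ in \eqref{eq:psi} without the factor $1/Z$. The product converges because $b_j \geq 2\pi j$. Let $\nu$ have density $\{1 - w(y/\omega)\}/\pi$ and let $\nu_d$ put mass $2$ on each $b_j$. Then
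\begin{align*}
\log a_0(\xi) = (1-\eta)\xi - \int\ell(\cdot,\xi)\,d\nu_d,
\qquad
\int \ell(\cdot,\xi)\,d\nu = \xi - Q_\omega(\xi).
\end{align*}
Since all $b_j$ exceed $\omega$, Lemma~\ref{lem:discrete} gives
\begin{align}
a_0(\xi) &\leq e^2 (1 + 2\xi)^4 e^{Q_\omega(\xi) - \eta\xi} && \text{for } \xi > 0, \label{eq:a_upper}\\
a_0(\xi) &\geq (1 + 2\xi)^{-4} e^{Q_\omega(\xi) - \eta\xi} && \text{for } 0 < \xi \leq \omega - 1. \notag
\end{align}
In particular, $Z$ is finite. On $[\omega - 2, \omega - 1]$ we have $Q_\omega \geq \kappa\omega - 2$ by Lemma~\ref{lem:potential}. Therefore
\begin{align}
\label{eq:Z}
Z \geq c\,\omega^{-4} e^{(\kappa - \eta)\omega} = c\,\omega^{-4} e^{\eta\omega} \sqrt N.
\end{align}
It follows that $a(\xi) \leq C\omega^4\xi^4 e^{-\eta(\xi - \omega)}$ for $\xi \geq (1+\eta)\omega$. For $\xi \leq \omega/4$, the bound $Q_\omega(\xi) \leq \xi$ gives $a(\xi) \leq C\omega^8 e^{(1/4 - \kappa + \eta)\omega}$. As $\kappa - \eta > 1/4$, part~\ref{lem:score:band} follows.

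For part~\ref{lem:score:bias} we may take $x > 0$ by symmetry. Let
\begin{align*}
I_n = \int_0^\infty \xi^n a_0(\xi)\, e^{\ii\xi x - \tau\xi^2/2}\, d\xi, \qquad n = 0, 1.
\end{align*}
Then $\E\psi(Y) = \im I_0/Z$ and $\E\psi'(Y) = \re I_1/Z$. On the sector $0 \leq \arg\xi \leq \pi/4$ we have $\re\xi^2 \geq 0$. There $a_0$ is analytic, $\abs{a_0(\xi)} \leq e^{(1-\eta)\re\xi}$ and $\lvert e^{-\tau\xi^2/2}\rvert \leq 1$.

The function $a_0(\xi) e^{\ii\xi x + \eta\xi/4}$ is of exponential type in the sector. It is bounded on the real axis by \eqref{eq:a_upper}. It is bounded on the ray $\arg\xi = \pi/4$ because $\re\xi = \im\xi$ there and $x \geq 1 - \eta/2$. By the Phragm\'en--Lindel\"of principle it is bounded in the sector. The integrand of $I_n$ thus decays exponentially throughout the sector, and we may rotate the path of integration to the ray. This gives
\begin{align*}
\abs{I_n} \leq \int_0^\infty r^n e^{(1 - \eta - x) r/\sqrt2}\,dr \leq \int_0^\infty r^n e^{-\eta r/(2\sqrt2)}\,dr \leq C,
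\end{align*}
uniformly in $x$ and $\tau$. The claim follows from \eqref{eq:Z}.
\end{proof}

\begin{lemma}
\label{lem:variance}
Under Assumption~\ref{as:main}\ref{as:gauss}, $\var\sum_i f_i(z_i) \leq \Lambda\sum_i \var f_i(z_i)$ for bounded measurable $f_i$. Moreover, if $f(x) = \int b(\xi) e^{\ii\xi x} d\xi$ with $b$ integrable, then
\begin{align*}
\E \sup_{m} \abs{\frac1N \sum_{i=1}^N \big\{ f(X_i - m) - \E f(X_i - m) \big\}} \leq \sqrt{\frac{\Lambda}{N}} \int \abs{b(\xi)} d\xi.
\end{align*}
\end{lemma}

\begin{proof}
The first claim is standard. Let $R$ be the correlation matrix of the $z_i$ and let $c_{in}$ be the coefficients of $f_i$ in the orthonormal Hermite basis. The variance of the sum is $\sum_{n \geq 1}\sum_{i,j} c_{in}c_{jn}R_{ij}^n$. The matrix $\Lambda I - (R_{ij}^n)$ is the entrywise product of $\Lambda I - R$ and $(R_{ij}^{n-1})$, so it is positive semi-definite by Schur's product theorem. This proves the first claim. Applying it to sines and cosines gives $\E\lvert N^{-1}\sum_i (e^{\ii\xi X_i} - \E e^{\ii\xi X_i})\rvert^2 \leq \Lambda/N$ for each $\xi$. The second claim follows by integrating against $\abs{b}$.
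\end{proof}

In the next two proofs, $m_g = \mu_g^0/h$ and $\tau_i = \sigma_i^2/(h^2T)$, so that $X_i \sim \mathcal{N}(m_{g_i^0}, \tau_i)$. The $m_g$ are at least one apart, and quiet units have $\tau_i \leq s^2$. By \eqref{eq:tuning} and \eqref{eq:sequence},
\begin{align}
\label{eq:s}
s \geq 1/\log N, \qquad s^2\log N \to 0, \qquad s^2\log^2 N = \max\{D, 1\}.
\end{align}

\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
Write $\E\hat f = f = \sum_g f_g$, where
\begin{align*}
f_g(m) = \frac1N \sum_{i : g_i^0 = g} \frac{s}{\sqrt{s^2 + \tau_i}} \exp\left\{ -\frac{(m - m_g)^2}{2(s^2 + \tau_i)} \right\}.
\end{align*}
Every summand is maximized at $m_g$. The quiet units alone give
\begin{align}
\label{eq:peak}
f_g(m_g) \geq q/\sqrt2,
\qquad
f_g(m_g) - f_g(m) \geq c\min\{1, (m - m_g)^2/s^2\}.
\end{align}
Maximizing over the variances shows that $f_g(m) + \lvert f_g'(m)\rvert \leq Cs$ for $\abs{m - m_g} \geq 1/4$. By Lemma~\ref{lem:variance}, $\sup_m\lvert\hat f(m) - f(m)\rvert = O_p(N^{-1/2})$. Since $(m_1, \dotsc, m_G)$ is feasible,
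\begin{align}
\label{eq:basic}
\sum_g f(m_g) - \sum_g f(\tilde m_g) \leq O_p(N^{-1/2}).
\end{align}

Each interval $(m_g - 1/4, m_g + 1/4)$ contains at most one of $\tilde m_1, \dotsc, \tilde m_G$. On this interval $f \leq f_g(m_g) + Cs$, and outside all of these intervals $f \leq Cs$. If one interval contained no estimate, the left-hand side of \eqref{eq:basic} would be at least $q/\sqrt2 - Cs$. Hence, with probability approaching one, $d = \max_g\abs{\tilde m_g - m_g} < 1/4$. On this event \eqref{eq:peak} and \eqref{eq:basic} give
\begin{align*}
c\min\{1, d^2/s^2\} \leq Csd + O_p(N^{-1/2}).
\end{align*}
The right-hand side is $o_p(1)$, so $d \leq s$ with probability approaching one. Solving the quadratic inequality gives $d = O_p(s^3 + sN^{-1/4})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Fix $g$ and define
\begin{align*}
\lambda_g = \frac1N\sum_{i : g_i^0 = g} \int_J \xi a(\xi) e^{-\tau_i\xi^2/2}\,d\xi
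\;\geq\; \frac{q\omega}{8}\, e^{-(1+\eta)^2 s^2\omega^2/2}
= \frac{q\omega}{8}\, e^{-K_\eta\max\{D,1\}}.
\end{align*}
The inequality uses Lemma~\ref{lem:score}\ref{lem:score:band}. By \eqref{eq:s}, $\lambda_g \geq N^{-o(1)}$.

Consider $m$ with $\abs{m - m_g} \leq s/\omega$. Lemma~\ref{lem:score}\ref{lem:score:bias} applies to $X_i - m$ for every unit outside group $g$. For a unit in group $g$,
\begin{align*}
\E\psi'(X_i - m) = \int_0^\infty \xi a(\xi)\cos\{\xi(m - m_g)\}\, e^{-\tau_i\xi^2/2}\,d\xi,
\end{align*}
and the cosine is $1 + O(s^2)$ on $J$. With Lemma~\ref{lem:score}\ref{lem:score:band} and Lemma~\ref{lem:variance} we obtain, uniformly over such $m$,
\begin{align}
\label{eq:slope}
-S'(m) = \lambda_g\{1 + O(s^2)\} + O(N^{-c}) + O_p(\omega N^{-1/2}) = \lambda_g\{1 + o_p(1)\}.
\end{align}
Since $\psi$ is odd, $\E\psi(X_i - m_g) = 0$ for units in group $g$. Since $\abs{\psi} \leq 1$, Lemmas~\ref{lem:score} and \ref{lem:variance} give
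\begin{align}
\label{eq:moments}
\abs{\E S(m_g)} \leq N^{-1/2-c}, \qquad \var S(m_g) \leq \Lambda/N.
\end{align}
Thus $S(m_g)/\lambda_g = o_p(s/\omega)$. With probability approaching one, $S$ has exactly one zero within $s/\omega$ of $m_g$, and its distance from $m_g$ is $o_p(s/\omega)$. By Lemma~\ref{lem:pilot} and \eqref{eq:s}, also $\tilde m_g - m_g = o_p(s/\omega)$. This zero is therefore $\hat m_g$, and
\begin{align}
\label{eq:linear}
\hat\mu_g - \mu_g^0 = \{1 + o_p(1)\}\, h S(m_g)/\lambda_g.
\end{align}
Since $h/\omega \leq 2\kappa\sigma/\sqrt T$, we have $h/\lambda_g \leq C\sigma T^{-1/2} e^{K_\eta D}$. Part~\ref{th:upper:rate} follows from \eqref{eq:moments} and Chebyshev's inequality. The constant needed for a given probability depends only on $G$, $q$, $\Lambda$ and $\eta$.

For part~\ref{th:upper:clt}, constants may also depend on the lower bound for $\sigma_i/\sigma$. Let $V = N^{-1}\sum_i \E\psi(X_i - m_g)^2$. If $x \in [1/(2\omega), 1/\omega]$ and $\xi \in J$, then $1/8 \leq \xi x \leq 1.1$. Hence $\psi(x) \geq c$ on this interval. A quiet member of group $g$ has $cs^2 \leq \tau_i \leq s^2$, and $s\omega \geq 1/(2\kappa)$. For such a unit, $X_i - m_g$ falls in the interval with probability at least $c/(s\omega)$. It follows that $V \geq c/\log N$.

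The variables $\psi(X_i - m_g)$ are independent and bounded by one, their means are $O(N^{-1/2-c})$, and $NV \to \infty$. By Lindeberg's theorem, $\sqrt{N/V}\,S(m_g)$ is asymptotically standard normal. Since $\abs{\psi'} \leq 2\omega$,
\begin{align*}
\frac1N\sum_{i=1}^N \psi(X_i - \hat m_g)^2 = V + O_p\big(N^{-1/2} + \omega\abs{\hat m_g - m_g}\big) = V\{1 + o_p(1)\}.
\end{align*}
Combining this with \eqref{eq:slope} and \eqref{eq:linear} completes the proof.
\end{proof}

We turn to the lower bounds. From here on $s = \sigma/\sqrt T$ and $\epsilon_0 = (1 - Gq)/4$, and $\varphi_\tau$ is the $\mathcal{N}(0,\tau)$ density. A \emph{population} consists of means $\mu_1 < \dots < \mu_G$ that are at least $M$ apart and finite measures $H_1, \dotsc, H_G$ on $(0,\infty)$. Its unnormalized density is
\begin{align*}
p(y) = \sum_g\int\varphi_\tau(y - \mu_g)\,H_g(d\tau).
\end{align*}
It is \emph{admissible} if $\int p \geq 1$ and $H_g((0,s^2]) \geq G^{-1}(1 - 2\epsilon_0)\int p$ for all $g$. For non-negative functions let $d_H^2(p_0,p_1) = \int(\sqrt{p_0} - \sqrt{p_1})^2$. This quantity is subadditive under sums and mixtures. For two normal densities with variance $\tau$ and means $\delta$ apart, it is at most $\min\{2, \delta^2/(4\tau)\}$.

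\begin{lemma}
\label{lem:twopoint}
There is $N_0$, depending only on $G$ and $q$, with the following property. If $N \geq N_0$ and two admissible populations satisfy $d_H^2(p_0,p_1) \leq 1/(64N)$, and if the mean of some group differs between them by $\delta$, then $r_{N,T} \geq \delta/2$.
\end{lemma}

\begin{proof}
We use Le Cam's method with two priors \citep[Chapter 2]{Ts09}. For either population, draw the pairs $(g_i^0,\tau_i)$ independently from the distribution proportional to $H_g(d\tau)$. Set
\begin{align*}
u_{it} = \sqrt{\tau_i}\,z_i + \sigma(v_{it} - \bar v_i),
\end{align*}
where all $z_i$ and $v_{it}$ are independent standard normal variables and $\bar v_i$ is the time average of $v_{it}$. Given the pairs, the units are independent and Gaussian with $\sigma_i^2 = T\tau_i$. Since $(1 - 2\epsilon_0)/G > q$, Chebyshev's inequality shows that Assumption~\ref{as:main}\ref{as:quiet} holds with probability at least $0.9$ when $N \geq N_0$.

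The deviations $y_{it} - \bar y_i$ are independent of the averages $\bar y_i$ and have the same distribution under both priors. The averages are i.i.d.\ with density $p/\int p$. Normalization at most doubles $d_H$, because the masses are at least one. The total variation distance between the two distributions of the panel is thus at most $2\sqrt N d_H(p_0,p_1) \leq 1/4$. The error probabilities of any test between them sum to at least $3/4$. If $r_{N,T} < \delta/2$, some estimator would give a test with each error probability at most $0.26 + 0.1$, a contradiction.
\end{proof}

For a finite signed measure $W$ on $(0,\infty)$, write
\begin{align*}
\cL W(\xi) = \int e^{-\tau\xi^2/2}\,W(d\tau),
\qquad
f_{x,W}(y) = \int \frac{\varphi_\tau(y - x) + \varphi_\tau(y + x)}{2}\,W(d\tau).
\end{align*}
We identify an integrable function with the measure that has it as density. Let $\xi_j = (j - 1/2)\pi$ and $e_j(y) = \cos(\xi_j y)\,1(\abs{y} < 1)$ for $j \geq 1$. The $e_j$ are orthonormal. Let $\zeta_x$ be the time at which a Brownian motion started at $x$ leaves $(-1,1)$. Define a measure on $(0,\infty)$ by
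\begin{align*}
\cE_xW(B) = \int P(\tau - \zeta_x \in B)\,W(d\tau).
\end{align*}

\begin{lemma}
\label{lem:exit}
If $0 \leq x < 1$ and $\sum_j \cL W(\xi_j)^2 < \infty$, then almost everywhere
\begin{align*}
f_{x,W} = f_{1,\cE_xW} + \sum_{j \geq 1}\cos(\xi_j x)\,\cL W(\xi_j)\,e_j,
\end{align*}
where the series converges in $L^2$.
\end{lemma}

\begin{proof}
Start a Brownian motion at $x$ or $-x$ with equal probability, and split its distribution at time $\tau$ according to whether it has left $(-1,1)$. By the eigenfunction expansion of the Dirichlet heat kernel, the paths that have not left contribute the density $\sum_j \cos(\xi_jx)e^{-\tau\xi_j^2/2}e_j$. By symmetry, the exit point is uniform on $\{-1,1\}$ and independent of the exit time. By the strong Markov property, the other paths contribute normal densities centered at $\pm1$ with variance $\tau - \zeta_x$. Now integrate with respect to $W$. The first contribution becomes an even integrable function on $(-1,1)$ with the stated Fourier coefficients.
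\end{proof}

\begin{lemma}
\label{lem:laplace}
Let $F$ be analytic near $\{\re z \geq -1\}$ and real on the real axis, with $\abs{F(z)} \leq C_F/\abs{z+2}^2$ on this half-plane. Then there is a real function $k$ on $(0,\infty)$ with $\abs{k(\tau)} \leq C_F e^{-\tau/2}$ and $\cL k(\xi) = F(\xi^2)$ for all real $\xi$.
\end{lemma}

\begin{proof}
Take $k(\tau) = (4\pi)^{-1}\int F(-1 + \ii y)\,e^{\tau(-1 + \ii y)/2}\,dy$. The bound is immediate. The identity follows from Fubini's theorem and Cauchy's formula in the half-plane.
\end{proof}

The next lemma is the counterpart of Lemma~\ref{lem:score}. It shows that the values of $\cL k$ at the nodes below $(1-\eta)\omega$ can be prescribed at a cost of smaller order than $e^{\kappa\omega}$, with almost no effect at the other nodes.

\begin{lemma}
\label{lem:interpolation}
There is $\gamma > 0$, depending only on $\eta$, such that the following holds for all large $\omega$. Let $d_j \in [-1,1]$, with $d_j = 0$ whenever $\xi_j > (1-\eta)\omega$. Then there is a real function $k$ with
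\begin{align*}
\abs{k(\tau)} \leq e^{(\kappa - \gamma)\omega} e^{-\tau/2},
\qquad
\sum_{j \geq 1}\{\cL k(\xi_j) - d_j\}^2 \leq e^{-2\gamma\omega}.
\end{align*}
\end{lemma}

\begin{proof}
Let $\nu$ have density $w(y/\omega)/\pi$ and put $n(y) = \nu((0,y])$. Select the node $\xi_j$ if $\lceil n(j\pi)\rceil > \lceil n((j-1)\pi)\rceil$. Since $n$ grows by at most one over an interval of length $\pi$, exactly $\lceil n(j\pi)\rceil$ of the first $j$ nodes are selected. The counting measure of the selected nodes therefore satisfies the condition of Lemma~\ref{lem:discrete}. Since $n(y) = y/\pi$ for $y \leq \omega$, every node $\xi_j \leq \omega$ is selected. Define
\begin{align*}
B(z) = \prod_{l \text{ selected}} \frac{\xi_l^2 - z}{\xi_l^2 + z}.
\end{align*}
For $\xi_j \leq (1-\eta)\omega$, let $B_j$ be this product without its $j$-th factor, and let
\begin{align*}
F_j(z) = \left(\frac{2\xi_j^2}{\xi_j^2 + z}\right)^3 \frac{B_j(z)}{B_j(\xi_j^2)}.
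\end{align*}
Then $F_j(\xi_l^2) = 1(l = j)$ for all $\xi_l \leq \omega$.

Put $2\gamma = \kappa - Q_1(1-\eta)$, which is positive by Lemma~\ref{lem:potential}. The nodes are more than one apart, so Lemmas~\ref{lem:potential} and \ref{lem:discrete} give
\begin{align*}
\frac{1}{\lvert B_j(\xi_j^2)\rvert} \leq (1 + 2\omega)^4 e^{(\kappa - 2\gamma)\omega},
\qquad
\abs{B(\xi^2)} \leq e^2(1 + 2\xi)^4 e^{-\kappa\omega} \quad\text{for } \xi \geq \omega.
\end{align*}
For $\xi \geq \omega$ we also have $\lvert B_j(\xi^2)\rvert \leq (2/\eta)\lvert B(\xi^2)\rvert$. Hence
\begin{align}
\label{eq:leak}
\abs{F_j(\xi^2)} \leq C\omega^{10}\xi^{-2}e^{-2\gamma\omega} \qquad \text{for } \xi \geq \omega.
\end{align}
On $\re z \geq -1$ we have $\abs{B_j(z)} \leq \prod_{l \geq 1}(\xi_l^2+1)/(\xi_l^2-1) < \infty$. Also $\lvert\xi_j^2 + z\rvert \geq \abs{z+2} \geq 1$, because $\xi_j^2 > 2$. Hence
\begin{align}
\label{eq:cost}
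\abs{F_j(z)} \leq C\omega^{10}e^{(\kappa - 2\gamma)\omega}/\abs{z+2}^2 \qquad \text{for } \re z \geq -1.
\end{align}
Apply Lemma~\ref{lem:laplace} to $F = \sum_j d_jF_j$, a sum of at most $\omega$ terms. The bound on $k$ follows from \eqref{eq:cost}. The error $\cL k(\xi_l) - d_l$ is zero for $\xi_l \leq \omega$, and \eqref{eq:leak} bounds it at the remaining nodes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:minimax}]
The upper bound follows from Theorem~\ref{th:upper}\ref{th:upper:rate} and its proof by taking $\eta$ small.

For the lower bound fix $\eta \in (0,1/10)$. The claim is invariant to the scale of the outcome, so assume $M = 1 - \eta$. In this proof let $\omega = \log N/(2\kappa)$. Then
\begin{align*}
e^{\kappa\omega} = \sqrt N, \qquad s^2\omega^2/2 = (1-\eta)^2KD = o(\log N).
\end{align*}
If $s\omega < 1$, then $D < 2$. In that case let every $H_g$ be a unit mass at $s^2$ and raise the largest mean by $s/(4\sqrt N)$. Lemma~\ref{lem:twopoint} gives $r_{N,T} \geq s/(8\sqrt N)$, which suffices. From now on assume $s\omega \geq 1$. Put
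\begin{align*}
\Theta = (1-\eta)(1-2\eta)^2\frac{s^2\omega^2}{2},
\qquad
\delta = c_0\frac{s}{\sqrt N}\,e^{\Theta},
\end{align*}
where $c_0 > 0$ is chosen at the end. The constants $c$ and $C$ below do not depend on $c_0$. Note that $\delta = N^{-1/2+o(1)}$ and $\delta/s \to 0$.

\emph{Step 1: the two populations.}
Let $H$ be the distribution of a variance that equals $s^2$ with probability $1 - \epsilon_0$. With probability $\epsilon_0$ it equals $s^2$ plus the time a standard Brownian motion takes to reach the level $s$. For $\xi \geq 0$,
\begin{align*}
\cL H(\xi) = e^{-s^2\xi^2/2}\big(1 - \epsilon_0 + \epsilon_0e^{-s\xi}\big).
\end{align*}
Let $\theta(\xi) = 2\sin(\delta\xi)\,\cL H(\xi)$, so that $\abs{\theta(\xi)} \leq 2\delta\xi$. Let $\chi$ equal one on $[0,(1-2\eta)\omega]$ and zero on $[(1-\eta)\omega,\infty)$, and let it be linear in between. Apply Lemma~\ref{lem:interpolation} with $d_j = (-1)^{j-1}\chi(\xi_j)\theta(\xi_j)/(2\delta\omega)$ and multiply the resulting function by $2\delta\omega$. This gives a function $k$ and a constant $c_1 > 0$ with
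\begin{align}
\label{eq:k}
\abs{k(\tau)} \leq U(\tau) := N^{-c_1}e^{-\tau/2},
\qquad
\sum_j\big\{\cL k(\xi_j) - (-1)^{j-1}\chi(\xi_j)\theta(\xi_j)\big\}^2 \leq N^{-1-c_1}.
\end{align}
The first three groups of the two populations are specified as follows.
\begin{center}
\begin{tabular}{lccc}
 & outer means & measure of each outer group & measure of the group at $0$ \\ \hline
Population 0 & $\pm(1-\delta)$ & $H + U$ & $H + U$ \\
Population 1 & $\pm1$ & $\cE_{1-\delta}H - \tfrac12\cE_0k + U$ & $H + U + k$
\end{tabular}
\end{center}
Any further groups have means $2, 3, \dotsc$ and measure $H$ in both populations. All gaps are at least $1 - \delta \geq M$.

The measure $\cE_0k$ has density $\tau \mapsto \E k(\tau + \zeta_0)$. Its absolute value is at most $U(\tau)$, because $U$ is decreasing. All measures in the table are therefore non-negative, and each dominates $H$ or $\cE_{1-\delta}H$. Each has total mass at most $1 + o(1)$. Since $\delta/s \to 0$,
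\begin{align*}
\cE_{1-\delta}H((0,s^2]) \geq (1-\epsilon_0)P(\zeta_{1-\delta} < s^2) \to 1 - \epsilon_0.
\end{align*}
Both populations are thus eventually admissible.

\emph{Step 2: the difference of the densities.}
Let $p_0$ and $p_1$ be their densities. Let $p_*$ be obtained from $p_0$ by replacing the term $2f_{1-\delta,U}$ by $2f_{1,U}$. By subadditivity,
\begin{align}
\label{eq:cushion}
d_H^2(p_0,p_*) \leq 2\int_0^\infty\min\left\{2,\frac{\delta^2}{4\tau}\right\}U(\tau)\,d\tau
\leq CN^{-c_1}\delta^2\log(1/\delta) = o(1/N).
\end{align}
We have $\cos\{\xi_j(1-\delta)\} = (-1)^{j-1}\sin(\delta\xi_j)$. Lemma~\ref{lem:exit} therefore gives
\begin{align*}
p_* - p_1 &= 2\big(f_{1-\delta,H} - f_{1,\cE_{1-\delta}H}\big) - \big(f_{0,k} - f_{1,\cE_0k}\big) \\
&= \sum_j\big\{(-1)^{j-1}\theta(\xi_j) - \cL k(\xi_j)\big\}e_j = R_1 + R_2.
\end{align*}
Here $R_1 = \sum_j(-1)^{j-1}\vartheta(\xi_j)e_j$ with $\vartheta = (1-\chi)\theta$, and $\int R_2^2 \leq N^{-1-c_1}$ by \eqref{eq:k}.

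\emph{Step 3: the Hellinger distance.}
The normal mixture generated by $H$ has a component of weight $\epsilon_0$ that is the convolution of $\mathcal{N}(0,s^2)$ with a Cauchy distribution of scale $s$. Its density at distance $x$ from the center is at least $cs/(s^2 + x^2)$. Since $\delta \leq s$ and $1 - \abs{y} \leq \cos(\pi y/2)$,
\begin{align*}
p_*(y) \geq \frac{cs}{s^2 + \cos^2(\pi y/2)} \qquad \text{for } \abs{y} < 1.
\end{align*}
As $1/s \leq \omega$, this gives $\int R_2^2/p_* = o(1/N)$. For $R_1$ we use $\vartheta(\xi_1) = 0$ and the identity
\begin{align*}
2\cos(\pi y/2)\cos(\xi_jy) = \cos(j\pi y) + \cos\{(j-1)\pi y\}.
\end{align*}
By Parseval's identity,
\begin{align}
\label{eq:parseval}
\int\frac{R_1^2}{p_*} \leq Cs\sum_j\vartheta(\xi_j)^2 + \frac Cs\sum_j\{\vartheta(\xi_{j+1}) - \vartheta(\xi_j)\}^2.
\end{align}
The function $\vartheta$ vanishes below $(1-2\eta)\omega$. Above this point, $\abs{\chi'} \leq 1/(\eta\omega) \leq s/\eta$ implies that, almost everywhere,
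\begin{align*}
s\abs{\vartheta(\xi)} + \abs{\vartheta'(\xi)} \leq C\delta(1 + s^2\xi^2)e^{-s^2\xi^2/2} \leq C\delta e^{-\Theta}e^{-\eta s^2\xi^2/4}.
\end{align*}
Since $\sum_j e^{-\eta s^2\xi_j^2/2} \leq C/s$, the right-hand side of \eqref{eq:parseval} is at most $C\delta^2s^{-2}e^{-2\Theta} = Cc_0^2/N$.

Now $d_H^2(p_*,p_1) \leq \int(p_* - p_1)^2/p_*$. Together with \eqref{eq:cushion}, this gives $Nd_H^2(p_0,p_1) \leq Cc_0^2 + o(1)$. Choose $c_0$ so that $Cc_0^2 < 1/64$. By Lemma~\ref{lem:twopoint},
\begin{align*}
r_{N,T} \geq \frac\delta2 = \frac{c_0}{2}\,\frac{\sigma}{\sqrt{NT}}\exp\big\{(1-\eta)^3(1-2\eta)^2KD\big\}.
\end{align*}
Taking $\eta$ small completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:short}]
Rescale so that $M = 1$. Let $v = 2 + 2/(\epsilon_0s^2)$, and let $H$ be the distribution of the time at which a Brownian motion with drift $v$ reaches the level $2$. Then $\cL H(\xi) = \exp(2v - 2\sqrt{v^2 + \xi^2})$. The mean of $H$ is $2/v$, so $H((0,s^2]) \geq 1 - \epsilon_0$ by Markov's inequality. For $0 < \delta \leq 1/2$ define
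\begin{align*}
F(z) = 2\big\{\cos\sqrt z - \cos((1+\delta)\sqrt z)\big\}\exp\big(2v - 2\sqrt{v^2 + z}\big).
\end{align*}
The term in braces is an entire function of $z$, bounded by $\delta\abs{z}^{1/2}\exp(\tfrac32\lvert\im\sqrt z\rvert)$. On $\re z \geq -1$,
\begin{align*}
\lvert\im\sqrt z\rvert \leq \sqrt{(\abs{z}+1)/2},
\qquad
\re\sqrt{v^2+z} \geq \sqrt{\abs{z}/2}.
\end{align*}
Hence $\abs{F(z)} \leq C\delta e^{2v}/\abs{z+2}^2$ there. Lemma~\ref{lem:laplace} gives a function $k$ with $\cL k(\xi) = F(\xi^2)$. Choose $\delta = ce^{-2v}$ with $c$ so small that $\int\abs{k} \leq \epsilon_0$.

Let $k^+$ and $k^-$ be the positive and negative parts of $k$. Population 0 has means $-1, 0, 1$ with measures $H$, $H + k^-$, $H$. Population 1 has means $-1-\delta, 0, 1+\delta$ with measures $H$, $H + k^+$, $H$. Further groups have means $3, 4, \dotsc$ and measure $H$. Both populations are admissible, since $(1-\epsilon_0)/(G+\epsilon_0) \geq (1-2\epsilon_0)/G$. The Fourier transform of $p_0 - p_1$ is $F(\xi^2) - \cL k(\xi) = 0$. By Lemma~\ref{lem:twopoint}, $r_{N,T} \geq \delta/2$, which is the first claim.

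For the second claim, note that $N$ enters the proof of Theorem~\ref{th:upper}\ref{th:upper:rate} only through the tuning constants \eqref{eq:tuning} and the variance bound $\Lambda/N$. We may therefore replace $N$ in both places by any $n \leq N$ with $n \to \infty$ and $s^2\log n \to 0$. This gives $r_{N,T} \leq n^{-1/2+o(1)}$. If the claim failed, then $s^2\log_+(1/r_{N,T}) \to 0$ along a subsequence. Define $n$ by $\log n = 3\log_+(1/r_{N,T}) + 1/s$. Then $n \to \infty$, $s^2\log n \to 0$ and eventually $n \leq N$. We would obtain $r_{N,T} < n^{-1/3} \leq r_{N,T}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
Consider first the group means. If $D = O(1)$, then \eqref{eq:sequence} holds and Theorem~\ref{th:upper} gives the rate. Suppose instead that $D \to \infty$ along a subsequence. Let $\sigma' = \min\{\sigma, M\sqrt T(\log N)^{-3/4}\}$. Replacing $\sigma$ by $\sigma'$ shrinks $\mathcal{P}_{N,T}$ and ensures \eqref{eq:sequence}. By Theorem~\ref{th:minimax},
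\begin{align*}
\frac{r_{N,T}}{\sigma/\sqrt{NT}} \geq c\,\frac{\sigma'}{\sigma}\exp\left(\frac K2\min\big\{D,\sqrt{\log N}\big\}\right).
\end{align*}
If $\sigma' < \sigma$, the minimum is $\sqrt{\log N}$, while $\sigma/\sigma' = O((\log N)^{3/4})$. The right-hand side therefore diverges whether or not $\sigma' = \sigma$.

For the regression, let $\iota$ be the first unit vector in $\mathbb{R}^p$. From a panel with independent units and time averages $\bar y_i$, construct the outcomes $x_{it}'\iota\,\bar y_i$. They satisfy \eqref{eq:regression} with $\beta_g^0 = \mu_g^0\iota$ and $\hat\beta_{(i)} = \bar y_i\iota$, and the $\sigma_i$ are unchanged. This transfers necessity.

For sufficiency let $n_0 = pG^2$. Fix $2n_0 + pG$ unit vectors $v \in \mathbb{R}^p$, any $p$ of which are linearly independent. There is $c_v > 0$ such that, for each $x \neq 0$, fewer than $p$ of them satisfy $\abs{v'x} < c_v\norm{x}$. For all but at most $n_0$ directions, the numbers $v'\beta_g^0$ are therefore at least $c_vM$ apart. In every direction apply our estimator to the scalars $v'\hat\beta_{(i)}$, with $c_vM$ in place of $M$, and call the resulting set of $G$ points $\hat{\mathcal{S}}_v$.

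For a candidate $(\beta_1, \dotsc, \beta_G)$, compute in each direction the Hausdorff distance between $\hat{\mathcal{S}}_v$ and $\{v'\beta_1, \dotsc, v'\beta_G\}$. Take the $(n_0+1)$-th largest of these distances as the criterion. Let $\rho = \sigma/\sqrt{NT}$, and let $(\hat\beta_1, \dotsc, \hat\beta_G)$ minimize the criterion to within $\rho$. By Theorem~\ref{th:upper}, the criterion is $O_p(\rho)$ at the true coefficients. In at least $pG$ directions, the projections of the estimated and the true coefficients are thus within Hausdorff distance $O_p(\rho)$.

For each $g$, the pigeonhole principle gives an index $g'$ such that $v'(\hat\beta_{g'} - \beta_g^0) = O_p(\rho)$ in at least $p$ directions. Hence $\norm{\hat\beta_{g'} - \beta_g^0} = O_p(\rho)$. Since $\rho \to 0$ and the true coefficients are separated, $g \mapsto g'$ is a permutation with probability approaching one.
\end{proof}

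\end{document}
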